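# Correlation Curves and Prediction: One Curve Gives Every Metric Bayes Risk, up to Constants, under Likelihood Ratio Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $X$ and $Y$ are likelihood ratio dependent, with arbitrary marginals. We show that one symmetric correlation curve, the tetrachoric correlation of the two variables cut at a common quantile, determines the order of magnitude of the Bayes risk in every prediction problem with a metric loss. The target may be any function of either variable, with values in any separable metric space. Its Bayes risk equals, up to an absolute factor, the mean loss caused by perturbing the rank of that variable over a window given by the curve. For $L^p$ risks the upper bound carries a factor of order $p$, which is necessary. We also show that quantile matching, which uses only the marginals, is within absolute factors of every other predictor, simultaneously for all targets, metrics and error levels. Consequently the two directions of prediction are interchangeable up to constants, and Lehmann's comparison of experiments extends, up to constants, to non-monotone problems with metric loss. The same curve gives the mutual information to within one nat. The last section relates the curve to the median correlation curve of Bjerve and Doksum, when that curve varies slowly, and shows that regression dependence is not enough for the prediction theorems.

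**1. Introduction.** When $X$ and $Y$ are jointly normal, the correlation coefficient settles every question about how well one can be predicted from the other. Many scatter plots cannot be summarized in this way. In the "twisted pear" of Fisher (1959), a clinical score predicts well at one end of its range and poorly at the other. For such data Bjerve and Doksum (1991) introduced the correlation curve

$$\rho(x)=\frac{\tau_1m'(x)}{[\{\tau_1m'(x)\}^2+\tau^2(x)]^{1/2}},\tag{1.1}$$

where $m(x)$ and $\tau(x)$ measure the location and scale of $Y$ given $X=x$, and $\tau_1$ measures the scale of $X$. They showed that it has most of the formal properties of a correlation, although it is not symmetric in $X$ and $Y$.

We ask whether a curve can also take over the predictive role of the coefficient. Suppose, for instance, that $Y$ determines one of many diagnostic classes, each a union of several intervals, and that the class is to be guessed from $X$. Or suppose that $X$ is a parameter, $Y$ is an observation, and we wish to estimate the distribution indexed by $X$ under Hellinger loss. The optimal risks depend on the whole joint distribution, and it is not evident that a function of one variable can describe them.

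We prove that it can, up to constants, when the pair is likelihood ratio dependent in the sense of Lehmann (1966). This class contains every one-parameter natural exponential family with any prior. It also contains every model $h(Y)=g(X)+\varepsilon$ with $g,h$ increasing and $\varepsilon$ an independent log-concave error.

Let $U$ and $V$ be the ranks of $X$ and $Y$, let $\delta(u)=P(U\le u<V)$, and let $\zeta$ be an independent uniform variable on $[-\frac12,\frac12]$. For a likelihood ratio dependent pair, and any Borel map $T$ into a separable metric space, we show that

$$\inf_gE\,d\big(T(V),g(U)\big)\ \asymp\ E\,d\big(T(V),T(U)\big)\ \asymp\ E\,d\big(T(U),T(U+\delta(U)\zeta)\big).\tag{1.2}$$

Here $\asymp$ means that each side is at most an absolute constant times the other. The first relation says that the predictor which ignores regression toward the mean loses only a bounded factor, whatever the target. We prove it for tail probabilities (Theorem 4.1). The second expresses the risk as a local integral (Theorem 5.1). No smoothness or monotonicity of $T$ is required. The general constants are large and have not been optimized, so these are statements about orders of magnitude.

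There is a considerable literature on local dependence. Doksum, Blyth, Bradlow, Meng and Zhao (1994) interpreted (1.1) through locally explained variance. Other measures were studied by Holland and Wang (1987), Blyth (1994) and Jones (1996); see Tjøstheim, Otneim and Støve (2022) for a survey. The decision theory of monotone likelihood ratio families, developed by Karlin and Rubin (1956), Lehmann (1988) and Quah and Strulovici (2009), gives exact comparisons for monotone problems. Exact comparison for all problems requires the much stronger order of Blackwell (1953), and Cheng and Kim (2024) exhibit convex measures of information that are not monotone in Lehmann's order. For real targets and squared error, Diaconis, Khare and Saloff-Coste (2008) diagonalized the conditional expectation operator for conjugate priors, and Klartag and Ordentlich (2024) bounded the maximal correlation from both sides for normal noise and log-concave priors. We know of no earlier result like (1.2) for general targets and metrics.

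**2. A symmetric correlation curve.** Put
$$U=F_X(X-)+\xi\{F_X(X)-F_X(X-)\},$$
with $\xi$ an independent uniform variable on $(0,1)$. Define $V$ from $Y$ in the same way, with a second independent uniform variable. Then $U$ and $V$ are uniform, and $X=F_X^{-1}(U)$ and $Y=F_Y^{-1}(V)$ almost surely. The randomization changes neither the Bayes risks for functions of $X$ or $Y$ nor the mutual information. Let $C$ be the distribution function of $(U,V)$, and set

$$\delta(u)=u-C(u,u)=P(U\le u<V)=P(V\le u<U).\tag{2.1}$$

The function $\delta$ is 1-Lipschitz, and $0\le\delta(u)\le\min(u,1-u)$.

To put it on the scale of a correlation, let $r(u)$ be the correlation of the bivariate normal distribution that has the same value of $\delta(u)$. This is the tetrachoric correlation of the table obtained by cutting both variables at their $u$th quantiles. Equivalent functions are familiar in extreme value theory (Coles, Heffernan and Tawn (1999)). The following properties are immediate.

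(i) **Standardization.** $-1\le r(u)\le1$, and a larger $r(u)$ means a smaller $\delta(u)$.

(ii) **Invariance.** Strictly increasing transformations of $X$ or $Y$ do not change $r$.

(iii) **The normal case.** $r\equiv\rho$ for a bivariate normal pair with correlation $\rho$.

(iv) **The extreme cases.** $r\equiv0$ under independence, and $r\equiv1$ if and only if $U=V$ almost surely.

(v) **Symmetry.** $(X,Y)$ and $(Y,X)$ have the same curve.

We call the pair **likelihood ratio dependent** if

$$P(U\in I,V\in J)\,P(U\in I',V\in J')\ge P(U\in I,V\in J')\,P(U\in I',V\in J)\tag{2.2}$$

whenever the interval $I$ lies to the left of the interval $I'$, and $J$ to the left of $J'$. A nonnegative kernel $f$ is TP$_2$ if $f(x,y)f(x',y')\ge f(x,y')f(x',y)$ for $x<x'$ and $y<y'$. Compositions of TP$_2$ kernels are TP$_2$ (Karlin (1968)). Hence (2.2) holds whenever $(X,Y)$ has a TP$_2$ density with respect to a product of $\sigma$-finite measures, which is Lehmann's definition. Taking complementary intervals in (2.2) shows that $C$ is concave in each argument.

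By a **window** we mean a 1-Lipschitz function $w$ on $[0,1]$ with
$$\delta(u)\le w(u)\le\min(u,1-u).$$
It is **tight** if also $w\le12\delta$. The main example is $w=\delta$.

**Remark 2.1.** For every $v$, the number $\delta(u)$ lies between $P(U\le u,V>v)$ and $P(U>u,V\le v)$. Under (2.2) the best rule for guessing $1\{U\le u\}$ from $V$ is a threshold rule, so its error lies between $\delta(u)$ and $2\delta(u)$. Thus the Bayes risks in turn determine $\delta$ to within a factor of two.

**3. Chains of typical observations.** The prediction theorems rest on a structural property of (2.2). Equal or neighboring ranks can be joined by a chain of bounded length, each link of which is distributed like an observation $(U,V)$ up to a bounded factor. The bookkeeping follows the path comparison method for Markov chains of Diaconis and Saloff-Coste (1993). The work lies in constructing the paths.

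**3(a). Linking.** Let $S$ consist of two disjoint copies of $[0,1]$, with points written $\underline u$ and $\overline u$. Let $\mu$ be the law of $(\underline U,\overline V)$. We use the word "law" also for marginals of finite measures, and write $\nu^{\mathsf T}$ for $\nu$ with its coordinates interchanged.

Let $\lambda$ and $\nu$ be finite measures on $S\times S$. We say that $\lambda$ is **$N$-linked** by $\nu$ if there is a finite measure on sequences $(z_0,\dots,z_N)$ in $S$ such that

- $(z_0,z_N)$ has law $\lambda$, and
- off the diagonal of $S\times S$, the law of each $(z_{i-1},z_i)$ is at most $N(\nu+\nu^{\mathsf T})$.

Points may be repeated. We write $\lambda\prec\nu$ when $N$ is an absolute constant.

Clearly $\lambda\prec\nu$ if $\lambda$ is at most an absolute multiple of $\nu$. The relation is preserved by transposing $\lambda$ and by adding two such measures. It is transitive: replace each step of the first chain by a chain drawn from the second linking measure, conditionally on its end points. It follows that if, under a measure on triples $(z,z',z'')$, the laws of $(z,z')$ and $(z',z'')$ are both $\prec\nu$, then so is the law of $(z,z'')$.

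If $\lambda$ is $N$-linked by $\nu$, and $f$ is a Borel map from $S$ to a separable metric space, the triangle inequality gives

$$\lambda\{d(f(z),f(z'))>N\epsilon\}\le2N^2\,\nu\{d(f(z),f(z'))>\epsilon\},\qquad\epsilon\ge0.\tag{3.1}$$

**3(b). The chain theorem.**

**Theorem 3.1.** *Suppose that the pair is likelihood ratio dependent. Let $w$ be a tight window and put $W=U+w(U)\zeta$. Then the laws of $(\underline U,\underline W)$, $(\overline U,\overline W)$ and $(\underline U,\overline U)$ are $N$-linked by $\mu$, where $N$ is an absolute constant.*

**Proof.** Call the pair **regular** if $(U,V)$ has a TP$_2$ density $c$ that is continuous on $[0,1]^2$ and positive on $(0,1)^2$. We first reduce to this case.

Let $M_{ij}$ be the probabilities of the cells of the uniform $n\times n$ grid, and let $b_i(u)=\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}$. The Bernstein density $n^2\sum_{i,j}M_{ij}b_i(u)b_j(v)$ has uniform marginals and is regular, being a composition of TP$_2$ kernels. Its distribution function is
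$$C_n(u,v)=E\,C(N_u/n,N_v/n),$$
where $N_u$ and $N_v$ are independent binomial variables with parameters $(n,u)$ and $(n,v)$. So $C_n\to C$ uniformly, and $C_n\le C$ by concavity in each argument. Therefore

$$\delta_n\ge\delta\quad\text{and}\quad\delta_n\to\delta\ \text{uniformly}.\tag{3.2}$$

The function $\max(w,\delta_n)$ is a tight window for $C_n$, and it tends uniformly to $w$. Linking measures for the $C_n$ have a weakly convergent subsequence, because $S^{N+1}$ is compact. Inequalities between measures on an open set survive weak limits. Hence we may assume that the pair is regular.

Let $U$ and $U'$ be conditionally independent and identically distributed given $V$. Their joint density
$$k(s,t)=\int_0^1c(s,v)c(t,v)\,dv$$
is symmetric and TP$_2$. We denote their law, placed on the first copy of $[0,1]$, by $\kappa$. The triple $(\underline U,\overline V,\underline{U'})$ shows that $\kappa\prec\mu$. Put

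$$F(s|t)=\int_0^sk(x,t)\,dx,\qquad a(s,t)=P(U\le s,U'>t),\qquad\gamma(u)=a(u,u),$$

and $\alpha(u)=F(u|u)$, $\beta(u)=1-\alpha(u)$. Then $F(s|t)$ is nonincreasing in $t$, and $\gamma'=\beta-\alpha$. Let $A$ and $B$ be functions on $(0,1)$ with

$$A'=\alpha/\gamma,\qquad B'=\beta/\gamma.$$

The reflection $u\mapsto1-u$ of both variables preserves our assumptions and interchanges the roles of $\alpha$ and $\beta$.

**Lemma 3.1.** *For a regular pair and $0<s\le t<1$:*

*(a) $P(U\le s,V>t)\le a(s,t)$, $\ P(V\le s,U>t)\le a(s,t)$, and $\delta\le\gamma\le2\delta$.*

*(b) $a(s,t)\le\gamma(t)e^{-\{B(t)-B(s)\}}$ and $a(s,t)\le\gamma(s)e^{-\{A(t)-A(s)\}}$.*

*(c) $F(s|t)\le e^{1-\{B(t)-B(s)\}}$.*

**Proof.** Let $H_v(x)=P(U\le x\mid V=v)$. As a function of $v$ it is nonincreasing, takes values in $[0,1]$, and has integral $x$. Hence, for all $x$ and $y$,
$$P(U\le x,U'\le y)=\int_0^1H_v(x)H_v(y)\,dv\le\int_0^yH_v(x)\,dv=C(x,y).$$
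(See Siburg and Strothmann (2021) for this type of inequality.) The first two assertions of (a) follow, and so does $\delta\le\gamma$. If $u$ separates $U$ from $U'$, it separates one of them from $V$. Thus $2\gamma\le4\delta$.

Fix $s$, and put $q(t)=a(s,t)/\gamma(t)$ for $t\ge s$. Integrating
$$k(x,t)k(x',y)\ge k(x,y)k(x',t)$$
over $x\le s<x'\le t<y$ gives $F\ge q\alpha$, where $F=F(s|t)$ and $q,\alpha$ are evaluated at $t$. Differentiation gives
$$-\gamma q'=(F-q\alpha)+q\beta.$$
The right side is at least $q\beta$. Since $q(s)=1$, this proves the first bound in (b). The second follows by reflection.

The right side is also at least $\beta(F-q\alpha)+\alpha q\beta=\beta F$. In proving (c) we may assume that $B(t)-B(s)\ge1$. Choose $t_0$ with $B(t_0)=B(t)-1$. Then
$$F(s|t)\le\int_{t_0}^tF(s|x)\,dB(x)\le q(t_0)\le e^{1-\{B(t)-B(s)\}}.\qquad\square$$

The next lemma limits how heavily any one link is used.

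**Lemma 3.2.** *For a regular pair and $y,t\in(0,1)$,*
$$\int_0^{y\wedge t}k(u,y)F(u|t)\,dB(u)\le3k(t,y).$$

**Proof.** Let $x,x'<y\wedge t$. Integrating $k(x,y)k(t,s)\le k(t,y)k(x,s)$ over $s\le x'$ gives
$$k(x,y)F(x'|t)\le k(t,y)F(x'|x).$$
Put $\psi(u)=k(u,y)F(u|t)/k(t,y)$ for $u<y\wedge t$. The choice $x=x'=u$ shows that $\psi\le1$. For $u<u'$, multiply the inequalities for $(x,x')=(u,u')$ and $(u',u)$. By Lemma 3.1(c),
$$\psi(u)\psi(u')\le F(u'|u)F(u|u')\le e^{1-\{B(u')-B(u)\}}.$$
So $B$ varies by at most $1+2\log(1/l)$ on the set $\{\psi>l\}$. Hence
$$\int\psi\,dB\le\int_0^1\{1+2\log(1/l)\}\,dl=3.\qquad\square$$

We resume the proof of Theorem 3.1. The plan is to join each point $u$ to a typical pair that straddles it. Neighboring points will then be joined through the pairs they share. Let

$$E_u=\{(s,t):s<u<t,\ \ B(u)-B(s)\le3,\ \ A(t)-A(u)\le3\}.$$

By Lemma 3.1(b),

$$\kappa(\{s<u<t\}\setminus E_u)\le2e^{-3}\gamma(u)\le\gamma(u)/10.\tag{3.3}$$

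Let $\Theta$ be the measure on triples $(u,s,t)$, all in the first copy, with density $1\{(s,t)\in E_u\}\,k(s,t)/\gamma(u)$.

**Lemma 3.3.** *Under $\Theta$, the law of $(u,t)$ is $\prec\kappa$.*

**Proof.** The law of $u$ is at most Lebesgue measure. For fixed $(s,t)$, each of $A$ and $B$ varies by at most 3 on $\{u:(s,t)\in E_u\}$. Since $du/\gamma=dA+dB$, the law of $(s,t)$ is at most $6\kappa$.

Consider the part of $\Theta$ where $\beta(u)\ge\frac12$. Adjoin a point $y$ with conditional density $k(u,y)1\{y>u\}/\beta(u)$. The law of $(u,y)$ is at most $2\kappa$. Here $1/\beta\le4\beta$, so by Lemma 3.2 the density of $(y,t)$ is at most
$$4\int_0^{y\wedge t}k(u,y)F(u|t)\,dB(u)\le12k(t,y).$$
The chain $u,y,t$ proves the assertion for this part.

On the remaining part $\alpha(u)>\frac12$, and the reflected argument joins $u$ to $s$. We then add the step from $s$ to $t$. $\square$

Now let $\sigma'=1/\delta$. Then $\sigma$ maps $(0,1)$ onto the real line. Because $\delta$ is 1-Lipschitz,

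$$\delta(u')\le\delta(u)\,e^{|\sigma(u)-\sigma(u')|}.\tag{3.4}$$

Let $\Lambda_h$ be the measure on pairs $(u,u')$ with density $1\{|\sigma(u)-\sigma(u')|\le h\}/\delta(u)$. For $h\le12$, (3.4) shows that both of its marginal densities are bounded by an absolute constant.

**Lemma 3.4.** *On either copy of $[0,1]$, $\Lambda_{12}\prec\mu$.*

**Proof.** By the symmetry between $U$ and $V$ it is enough to treat the first copy.

Suppose that $|\sigma(u)-\sigma(u')|\le\frac15$. By (3.4),
$$|u-u'|\le(e^{1/5}-1)\delta(u)\le\gamma(u)/4,$$
and so $\gamma(u')\le\frac54\gamma(u)$. The pairs $s<t$ that straddle both points have $\kappa$-measure at least $\gamma(u)-|u-u'|$. Hence (3.3) gives
$$\kappa(E_u\cap E_{u'})\ge\Big(\frac34-\frac1{10}-\frac18\Big)\gamma(u)\ge\frac25\max\{\gamma(u),\gamma(u')\}.$$
Given $(u,u')$ with law $\Lambda_{1/5}$, draw $(s,t)$ from $\kappa$ conditioned on $E_u\cap E_{u'}$. The laws of $(u,s,t)$ and $(u',s,t)$ are both at most an absolute multiple of $\Theta$. Lemma 3.3 and the triple $(u,t,u')$ show that $\Lambda_{1/5}\prec\kappa\prec\mu$.

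It remains to show that $\Lambda_h\prec\Lambda_{3h/4}$ for $h\le12$, since a fixed number of such steps leads from 12 to below $\frac15$. In the coordinates $(\sigma(u),\sigma(u'))$, the measure $\Lambda_h$ has density $\delta(u')$ on a strip. Insert a point $y$ with $\sigma(y)$ uniform within $h/4$ of $\frac12\{\sigma(u)+\sigma(u')\}$. Both $(u,y)$ and $(y,u')$ lie in the strip of $\Lambda_{3h/4}$. By (3.4) their laws are at most $4e^{2h}\Lambda_{3h/4}$. $\square$

If $|u'-u|\le w(u)/2$, then $\delta\ge w/12\ge w(u)/24$ between $u$ and $u'$, so $|\sigma(u)-\sigma(u')|\le12$. Also $1/w\le1/\delta$. Hence the law of $(U,W)$ is at most $\Lambda_{12}$, and the first two assertions of Theorem 3.1 follow. For the third we need a second bound on the use of links.

**Lemma 3.5.** *For a regular pair and $u,v\in(0,1)$,*
$$\int_0^{u\wedge v}c(s,v)c(u,s)\,ds\le2c(u,v),\qquad\int_{u\vee v}^1c(s,v)c(u,s)\,ds\le2c(u,v).$$

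**Proof.** Let $s<s_0<s'$. Integrating $c(s,s')c(x,y)\le c(s,y)c(x,s')$ over $x>s_0>y$ gives $c(s,s')\le1/\delta(s_0)$.

Put $\psi(s)=c(s,v)c(u,s)/c(u,v)$ for $s<u\wedge v$. For $s,s'<u\wedge v$ we have $c(s,v)c(u,s')\le c(s,s')c(u,v)$, and the same holds with $s$ and $s'$ interchanged. Hence
$$\psi(s)\psi(s')\le c(s,s')c(s',s).$$
Let $M=\int\psi$, and let $s_0$ divide this integral into two equal parts. Then
$$\frac{M^2}4\le\iint_{s<s_0<s'}c(s,s')c(s',s)\,ds\,ds'\le\frac{P(V\le s_0<U)}{\delta(s_0)}=1.$$
The second inequality follows by reflection. $\square$

Consider the chains $\underline s,\overline v,\underline u,\overline s$ with density

$$c(s,v)\,c(u,s)\,1\{(u-s)(v-s)>0\}.\tag{3.5}$$

Up to transposition, the three steps have laws at most $\mu$, $4\mu$ and $\mu$. The middle bound is Lemma 3.5. The point $s$ has density

$$\omega(s)=p_1p_2+(1-p_1)(1-p_2),$$

where $p_1=P(V>s\mid U=s)$ and $p_2=P(U>s\mid V=s)$. Since $\delta'=p_1+p_2-1$, we have $|\delta'|\le\omega\le1$.

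Let $\nu$ be the sum of $\mu$ and the law of $(\underline s,\overline s)$ under (3.5). Then $\nu\prec\mu$, and the marginal densities of $\nu$ are at most 2.

Divide $(0,1)$ into intervals $J=(x,y]$ with $\sigma(y)-\sigma(x)=3$. For each of them $|J|\ge3\inf_J\delta$, and
$$P(U\in J,V\in J)\ge|J|-\delta(x)-\delta(y),\qquad\int_J|\delta'|\ge\delta(x)+\delta(y)-2\inf_J\delta.$$
Adding these gives $\nu(\underline J\times\overline J)\ge|J|/3$.

Now take $t$ uniform on $(0,1)$. If $t\in J$, draw $(\underline u,\overline v)$ from $\nu$ conditioned on $\underline J\times\overline J$. The law of $(\underline u,\overline v)$ is at most $3\nu$. The densities of $(t,u)$ and $(t,v)$ are at most $6\sum_J1_{J\times J}/|J|$. By (3.4), this is at most an absolute multiple of the density of $\Lambda_{12}$. Lemma 3.4 and the chain $\underline t,\underline u,\overline v,\overline t$ show that the law of $(\underline t,\overline t)$ is $\prec\mu$. Theorem 3.1 is proved. $\square$

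**4. Prediction by quantile matching.** From now on $T$ and $g$ are Borel maps from $[0,1]$ to a separable metric space with metric $d$. The letter $K$ denotes an absolute constant that may change from line to line. Any function of $Y$ can be written as $T(V)$. Predicting it by $T(U)$ amounts to substituting $F_Y^{-1}(U)$ for $Y$.

**Theorem 4.1.** *Suppose that the pair is likelihood ratio dependent. Then for all $T$, $g$ and $\epsilon\ge0$,*
$$P\{d(T(V),T(U))>K\epsilon\}\le K\,P\{d(T(V),g(U))>\epsilon\}.$$
*If in addition $C$ is symmetric, then*
$$P\{d(T(V),T(U))>4\epsilon\}\le13\,P\{d(T(V),g(U))>\epsilon\}.$$

**Proof.** By Theorem 3.1 and the triple $(\overline V,\underline U,\overline U)$, the law of $(\overline V,\overline U)$ is $\prec\mu$. Apply (3.1) with $f(\underline u)=g(u)$ and $f(\overline v)=T(v)$.

If $C$ is symmetric and regular, then $p_1=p_2$, so $\omega\ge\frac12$. Divide (3.5) by $\omega(s)$. This gives a chain of three steps from $\underline s$ to $\overline s$, with $s$ uniform, whose steps have laws at most $2\mu$, $8\mu$ and $2\mu$ up to transposition. The Bernstein approximation preserves symmetry, so a weak limit gives such a chain without regularity. Therefore
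$$P\{d(g(U),T(U))>3\epsilon\}\le12\,P\{d(T(V),g(U))>\epsilon\}.$$
One more use of the triangle inequality finishes the proof. $\square$

For $1\le p<\infty$, define the two Bayes risks and the risk of quantile matching by

$$R_p=\inf_g\|d(T(V),g(U))\|_p,\qquad R_p^*=\inf_g\|d(T(U),g(V))\|_p,\qquad Q_p=\|d(T(U),T(V))\|_p.$$

**Corollary 4.1 (interchangeability).** *For a likelihood ratio dependent pair and every $T$, both $R_p$ and $R_p^*$ lie between $Q_p/K$ and $Q_p$. The constant does not depend on $p$.*

**Proof.** For the upper bounds take $g=T$. For the lower bounds integrate Theorem 4.1 against $p\epsilon^{p-1}d\epsilon$, first for $(X,Y)$ and then for $(Y,X)$. $\square$

**5. Bayes risks as local integrals.** For a window $w$ put

$$L_p(w)=\Big\{\int_0^1\int_{-1/2}^{1/2}d\big(T(u),T(u+w(u)z)\big)^p\,dz\,du\Big\}^{1/p}.$$

When $w=\delta$, the joint distribution enters this expression only through the correlation curve.

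**Theorem 5.1.** *Suppose that the pair is likelihood ratio dependent and that $w$ is a tight window, for example $w=\delta$. Then for every $T$ and $1\le p<\infty$,*
$$K^{-1}L_p(w)\le R_p\le Q_p\le246\,p\,L_p(w),$$
*and the same holds for $R_p^*$. The last inequality holds for every window, tight or not. When $p=1$, that inequality holds for every joint distribution.*

**Proof.** The first inequality follows from Theorem 3.1 for $(\overline U,\overline W)$. Apply (3.1) with the map $f$ used in Section 4, and integrate over $\epsilon$. For $R_p^*$ interchange the variables. For the last inequality we use an inequality of Hardy's type.

**Lemma 5.1.** *For a likelihood ratio dependent pair and any Borel function $\phi\ge0$,*
$$\Big\|\int_{U\wedge V}^{U\vee V}\phi(u)\,du\Big\|_p\le8p\,\|\delta\phi\|_{L^p(0,1)}.$$
*When $p=1$ this holds for every joint distribution.*

**Proof.** When $p=1$ the left side equals $2\int\delta\phi$ by Fubini's theorem.

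Let $p>1$, and suppose first that the pair is regular. Write $\phi=\beta\phi+\alpha\phi$, and treat the events $U<V$ and $V<U$ separately. On $\{U<V\}$, Hölder's inequality gives
$$\Big(\int_U^V\beta\phi\,du\Big)^p=\Big(\int_U^V\gamma\phi\,dB\Big)^p\le p^{p-1}\int_U^V(\gamma\phi)^p\,e^{(1-1/p)\{B(u)-B(U)\}}\,dB(u).$$
By Lemma 3.1(a) and (b),
$$P\{U\le u<V,\ B(u)-B(U)\ge x\}\le\gamma(u)e^{-x},\qquad x\ge0.$$
It follows that
$$E\big[e^{(1-1/p)\{B(u)-B(U)\}};\ U\le u<V\big]\le p\,\gamma(u).$$
So this term has $L^p$ norm at most $p\|\gamma\phi\|_p\le2p\|\delta\phi\|_p$. The other three terms are bounded in the same way, using the remaining inequalities in Lemma 3.1(a) and (b).

For a general likelihood ratio dependent pair and continuous $\phi$, pass to the limit along the Bernstein approximations. Both sides are continuous in $\phi\in L^p(0,1)$, which covers bounded $\phi$. Monotone convergence covers the rest. $\square$

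We resume the proof of Theorem 5.1. Put
$$D(u,v)=d(T(u),T(v)),\qquad G(u)=E\,D(u,u+w(u)\zeta).$$
Then $\|G\|_p\le L_p(w)$ by Jensen's inequality.

Suppose that $w(u)>0$ and $|u-u'|\le w(u)/4$. Then $\frac34w(u)\le w(u')\le\frac54w(u)$. The interval of length $w(u)/2$ centered at $u'$ lies within $w(u)/2$ of $u$ and within $w(u')/2$ of $u'$. Averaging $D(u,u')\le D(u,y)+D(u',y)$ over $y$ in this interval gives

$$D(u,u')\le3G(u)+3G(u').\tag{5.1}$$

As in Lemma 3.4, the condition on $u'$ holds whenever $|\int_u^{u'}dx/w(x)|\le\frac15$.

Let $u<v$ lie in the same component of $\{w>0\}$. Place on this component a grid whose spacing is $\frac15$ in the scale $\int dx/w$, with a uniformly distributed shift. Apply (5.1) along the grid points between $u$ and $v$, and average over the shift. The result is

$$D(u,v)\le3G(u)+3G(v)+30\int_u^v\frac{G(x)}{w(x)}\,dx.\tag{5.2}$$

Almost surely, either $U=V$ or both lie in one component of $\{w>0\}$. Indeed, $\delta$ vanishes wherever $w$ does. So almost surely no point of a fixed countable dense subset of $\{w=0\}$ lies strictly between $U$ and $V$, and neither $U$ nor $V$ is an end point of a component.

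Now apply (5.2) and Lemma 5.1 with $\phi=(G/w)1\{w>0\}$. Since $\delta\phi\le G$, we get $Q_p\le(6+240p)L_p(w)$. $\square$

The case $p=1$ gives (1.2). With the discrete metric, it says that the Bayes error for any countable labelling $T$ is within an absolute factor of $P\{T(U)\ne T(U+\delta(U)\zeta)\}$.

**Corollary 5.1 (comparison of experiments).** *Let $(X,Y_1)$ and $(X,Y_2)$ be likelihood ratio dependent, with correlation curves $r_1\ge r_2$. Then for every Borel map $f$ into a separable metric space and $1\le p<\infty$,*
$$\inf_g\|d(f(X),g(Y_1))\|_p\le Kp\,\inf_g\|d(f(X),g(Y_2))\|_p,$$
*where $g$ ranges over Borel maps on the real line. When $p=1$, the first pair need not be likelihood ratio dependent.*

**Proof.** Take $T=f\circ F_X^{-1}$. The function $\delta_2$ is a window for the first pair and a tight window for the second. Compare both sides with $L_p(\delta_2)$. $\square$

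**Remark 5.1.** By Remark 2.1, the hypothesis $r_1\ge r_2$ holds if, for each $u$, every threshold rule for guessing $1\{U\le u\}$ from the rank of $Y_2$ is matched or beaten, in both error probabilities, by a threshold rule based on the rank of $Y_1$. This is the type of comparison supplied by the order of Lehmann (1988). Corollary 5.1 carries it over to non-monotone targets at the cost of the factor $Kp$.

**6. Mutual information.** For the mutual information $I(X;Y)$, measured in nats, the constants are small. The next result is a nonasymptotic counterpart of the formula of Clarke and Barron (1994), with $1/\delta$ in the role of the square root of the Fisher information.

**Theorem 6.1.** *For a likelihood ratio dependent pair,*
$$\int_0^1\log\frac1{4\delta(u)}\,du-1\ \le\ I(X;Y)\ \le\ \int_0^1\log\frac1{4\delta(u)}\,du.$$
*The lower bound holds for every joint distribution.*

**Proof.** Suppose first that the pair is regular. Integrating $k(u,u)k(s,t)\le k(s,u)k(u,t)$ over $s<u<t$ gives
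$$k(u,u)\le\frac{\alpha(u)\beta(u)}{\gamma(u)}\le\frac1{4\delta(u)}.$$
By Jensen's inequality,
$$\int_0^1c(u,v)\log c(u,v)\,dv\le\log\int_0^1c^2(u,v)\,dv=\log k(u,u).$$
This proves the upper bound for regular pairs. The general case follows from (3.2) and the weak lower semicontinuity of relative entropy.

For the lower bound, fix $\epsilon>0$, let $\sigma_\epsilon'=1/(\delta+\epsilon)$, and put
$$q(u,v)=\tfrac14\,\sigma_\epsilon'(v)\,e^{-|\sigma_\epsilon(v)-\sigma_\epsilon(u)|/2}.$$
Then $\int_0^1q(u,v)\,dv\le1$, and so $I(X;Y)\ge E\log q(U,V)$. Moreover
$$E|\sigma_\epsilon(V)-\sigma_\epsilon(U)|=2\int_0^1\frac{\delta}{\delta+\epsilon}\,du\le2.$$
Hence $I(X;Y)\ge-\int_0^1\log\{4(\delta+\epsilon)\}\,du-1$. Let $\epsilon\downarrow0$. $\square$

**7. Examples.**

**7(a). The median correlation curve.** When the curve (1.1) varies slowly, it can itself be used in Theorem 5.1. Suppose that $X$ has a density $f_X$ that is positive and continuous on an open interval and zero elsewhere. Suppose also that $H(y|u)=P(Y\le y\mid U=u)$ is continuously differentiable on $\mathbb R\times(0,1)$, with positive conditional density at the conditional median.

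In (1.1), take the median as the measure of location and the reciprocal of the density at the median as the measure of scale. With $x_u=F_X^{-1}(u)$, put

$$w(u)=\min\Big\{u,\ 1-u,\ \tau_1f_X(x_u)\frac{\sqrt{1-\rho^2(x_u)}}{\rho(x_u)}\Big\},$$

where the last term is infinite if $\rho(x_u)=0$.

**Proposition 7.1.** *Under these conditions, if the pair is likelihood ratio dependent and $w$ is 1-Lipschitz, then $w$ is a tight window.*

The Lipschitz condition holds, for instance, if the last term is concave in $u$. This is the case for a normal pair with $0<\rho<1$.

**Proof.** Let $\theta(s)=-\partial_sH(y|s)$, evaluated at $y=m(x_s)$. Implicit differentiation shows that the last term in $w(s)$ is $1/\theta(s)$.

For $y<y'$, (2.2) implies that $H(y'|s)/H(y|s)$ and $\{1-H(y'|s)\}/\{1-H(y|s)\}$ are nondecreasing in $s$ wherever they are defined. Differentiate in $s$ and then set $y'=m(x_s)$. For $y\le m(x_s)$ this gives
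$$2\theta H\le-\partial_sH\le2\theta(1-H).$$
(Where $H=0$, the derivative vanishes and the inequalities are trivial.) Fix $u$ and put $y=m(x_u)$. For $s\ge u$ it follows that

$$1-\tfrac12\exp\Big(2\int_u^s\theta\Big)\le H(y|s)\le\tfrac12\exp\Big(-2\int_u^s\theta\Big).\tag{7.1}$$

By Remark 2.1, $\delta(u)$ lies between
$$I_+=\int_u^1H(y|s)\,ds\quad\text{and}\quad I_-=\int_0^u\{1-H(y|s)\}\,ds.$$
By reflection it suffices to bound $I_+$. Write $b=w(u)$, and note that $b>0$.

For $0\le x\le b/4$ we have $\theta(u+x)\le1/(b-x)$. So (7.1) gives
$$I_+\ge\int_0^{b/4}\big\{1-\tfrac12(1-x/b)^{-2}\big\}\,dx=b/12.$$

It remains to show that $\delta(u)\le b$, which is trivial if $b=\min(u,1-u)$. Otherwise let $u+x_0\le1$ be the first point $s>u$ at which $w(s)=\min(s,1-s)$. Since $w(u+x)\le b+x<u+x$, we must have $1-u-x_0\le b+x_0$. For $x<x_0$ we have $\theta(u+x)=1/w(u+x)\ge1/(b+x)$. By (7.1) and the monotonicity of $H$ in $s$,
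$$I_+\le\frac12\int_0^{x_0}\frac{b^2\,dx}{(b+x)^2}+\frac{b^2}{2(b+x_0)}=\frac b2.\qquad\square$$

**7(b). Regression dependence is not enough.** Fix $0<\eta<1$ and put $h(u)=\eta+(1-\eta)u$. Given $U$, let $V=h(U)$ with probability $1-\eta$, and otherwise let $V$ be uniform on $(0,\eta)$. Then $V$ is uniform and $P(V\le v\mid U=u)$ is nonincreasing in $u$, so the pair is positively regression dependent.

Let $T(v)$ be the parity of $\lfloor\log(1-v)/\log(1-\eta)\rfloor$, with the discrete metric. Then $T(h(u))\ne T(u)$. The predictor $T(h(U))$ errs with probability at most $\eta$, while quantile matching errs with probability at least $1-\eta$. Letting $\eta\to0$ shows that Theorem 4.1 fails under regression dependence alone. Since $Q_1\le246L_1(\delta)$ for every joint distribution, the lower bound in Theorem 5.1 fails as well.

**7(c). The factor $p$ is needed.** For $b>0$ consider the density
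$$c(u,v)=\frac{b\cosh\{b(u\wedge v)\}\cosh\{b(1-u\vee v)\}}{\sinh b}.$$
It has uniform marginals, and it is TP$_2$ because it is a Green's kernel (Karlin (1968)). Direct calculation gives
$$\delta(u)=\frac{\sinh(bu)\sinh\{b(1-u)\}}{b\sinh b}\le\frac1{2b},\qquad c(u,v)\ge\frac b2\,e^{-b|u-v|}.$$
Take $T(u)=u$ with the usual metric. The first bound gives $L_p(\delta)\le1/(4b)$. The second gives
$$\liminf_{b\to\infty}bR_p\ge\Gamma(p+1)^{1/p}\ge p/e.$$
So the dependence on $p$ in Theorem 5.1 is of the right order.
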